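\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\algoname}[1]{\textnormal{\textsc{#1}}}
\newcommand{\qed}{\hfill $\square$ \smallbreak}
\newenvironment{proof}{\noindent\textbf{Proof:}}{\qed}

\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\parskip 1ex

\title{Peak Power versus Total Energy in Shared Channels:\\
A Tight Tradeoff for Deterministic Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The energy used on a multiple access channel can be limited in total, or by an energy cap, which bounds the number of stations switched on in each round.
We determine, up to a constant factor, the worst-case time needed to turn the first guarantee into the second.
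We consider deterministic algorithms on a synchronous channel with $n$ named stations and $\cO(\log n)$ control bits per message.
Let $\max\{2n,T\}\le E\le nT$ and $2\le k\le n$.
Every algorithm that runs for $T$ rounds with total energy~$E$ can be simulated under energy cap~$k$ in
\[
\cO\Bigl(\min\Bigl\{\frac{nT}{k},\; E+\frac{E}{k}\log\frac{nT}{E}\Bigr\}\Bigr)
\]
rounds.
An online multicast task shows that this is optimal in the whole range of parameters, even if the capped algorithm has collision detection and unlimited control bits.
In particular, for algorithms that run for at least $n$ rounds with $\cO(1)$ stations on per round on average, the worst-case slowdown caused by cap~$k$ is $\Theta(1+\frac{\log n}{k})$.
The logarithm also appears when all inputs are given in advance: there is a Boolean function computable in time and total energy $\cO(n)$ that requires $\Omega(\frac{n\log n}{k})$ rounds under cap~$k$.
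\end{abstract}

\section{Introduction}

A station attached to a shared channel saves energy by switching itself off.
Most algorithmic work measures the saving by counting the rounds that stations spend switched on.
This suits devices that run on batteries.
Devices fed by a common power supply face a different constraint, because the supply must withstand the busiest round.
Chlebus, Hradovich, Jurdzi\'nski, Klonowski and Kowalski~\cite{CHJKK} modeled this by an \emph{energy cap}: at most $k$ of the $n$ stations may be on in any round.
They designed routing algorithms for several values of the cap and asked for tradeoffs between latency and the cap.

We study the tradeoff between time and the cap for arbitrary algorithms.
Suppose that a task can be solved in $T$ rounds with total energy~$E$.
How long does it take under cap~$k$?
The analogy with Brent's theorem on parallel computation~\cite{Brent} suggests spreading each busy round over several rounds, for a total time of $\cO(T+E/k)$.

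There are two obstacles to this.
First, stations decide privately when they need the channel, so nobody may know which rounds are busy.
Second, a station that is off cannot be reached.
Once a busy round has been spread out, the timers of all sleeping stations are wrong, and a station can find this out only by waking up, which uses the scarce resource.
We show that each obstacle has an unavoidable cost, and that these two costs determine the answer.

\paragraph{A summary of the results.}

Let $\eta=nT/E$, so that the average station is on in a $1/\eta$ fraction of the rounds.
For $\max\{2n,T\}\le E\le nT$ and $2\le k\le n$, the worst-case time of deterministic algorithms under cap~$k$ is $\Theta(\Phi)$, where
\begin{equation}
\label{eqn:phi}
\Phi=\min\Bigl\{\frac{nT}{k},\; E+\frac{E}{k}\log \eta\Bigr\}\ .
\end{equation}
Theorem~\ref{thm:upper} gives a simulation of any algorithm in $\cO(\Phi)$ rounds.
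Theorem~\ref{thm:lower} gives a multicast task, solvable in $T$ rounds with total energy $\cO(E)$, for which every deterministic algorithm with cap~$k$ needs $\Omega(\Phi)$ rounds.
The tradeoff has the three regimes shown in Table~\ref{tbl:regimes}.
In the middle one, raising the cap from $\log\eta$ to $\eta$ gains only a constant factor.

\begin{table}[t]
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|l|l}
\hline
Energy cap & Worst-case time & Algorithm & Impossibility\\
\hline\hline
$k\le\log\eta$ & $\Theta\bigl(\frac{E}{k}\log\eta\bigr)$ & \algoname{Roll-Call}, Sec.~\ref{sec:roll-call} & Sec.~\ref{sec:timers}\\
$\log\eta\le k\le\eta$ & $\Theta(E)$ & \algoname{Roll-Call}, Sec.~\ref{sec:roll-call} & Sec.~\ref{sec:private}\\
$\eta\le k$ & $\Theta\bigl(\frac{nT}{k}\bigr)$ & \algoname{Sweep}, Sec.~\ref{sec:sweep} & Sec.~\ref{sec:private}\\
\hline
\end{tabular}
\caption{\label{tbl:regimes}
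Deterministic time under a cap $2\le k\le n$, in the worst case over tasks solvable in $T$ rounds with total energy~$E$.
Here $\max\{2n,T\}\le E\le nT$ and $\eta=nT/E$.}
\end{center}
\end{table}

When $T\ge n$ and $E=\Theta(T)$, the worst-case slowdown is $\Theta(1+\frac{\log n}{k})$.
So a cap of order $\log n$ is necessary and sufficient to run all such algorithms with constant slowdown.
Theorem~\ref{thm:function} shows that the logarithm is needed even to compute a Boolean function of inputs given in advance.

The simulation also applies to perpetual executions.
It turns a routing algorithm with bounded amortized energy into one with a cap, at a corresponding cost in injection rate and latency (Corollary~\ref{cor:routing}).
Our lower bounds concern the multicast task and the Boolean function.
They are not lower bounds for the point-to-point routing problem of~\cite{CHJKK}.

\paragraph{Previous and related work.}

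The closest work is~\cite{CHJKK}, which shows among other results that routing with throughput~$1$ is possible with cap~$3$ but not with cap~$2$.
Hradovich et al.~\cite{HKK} studied the throughput of broadcasting under the same constraint.
Both papers treat specific communication tasks.
We know of no earlier general relation between the cap and total energy.

The energy spent by individual stations was studied for single-hop radio networks by Jurdzi\'nski et al.~\cite{JKZ} and Chang et al.~\cite{CKPWZ}, and for message-passing networks by Chatterjee et al.~\cite{CGP} and Dufoulon et al.~\cite{DPR}.
Dani and Hayes~\cite{DH} gave a generic simulation that lowers this energy in radio networks.
These results do not aim to bound the number of stations that are on together.

Our main simulation keeps waiting stations in levels of doubling size.
This idea is familiar from hierarchical timing wheels~\cite{VL} and from oblivious simulations of Turing machines~\cite{PF} and random access machines~\cite{GO}.
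The logarithmic lower bounds for oblivious memory~\cite{GO,LN} rely on the access pattern hiding the input.
Here the schedule may depend on everything seen so far, and we use a different argument.
We also borrow the emulation of collision detection from Kowalski and Pelc~\cite{KP}, and use a collision-forcing adversary in the style of Greenberg and Winograd~\cite{GW}.
The passage to a Boolean function uses pointer chasing~\cite{NW} and follows the general plan of simulation theorems in communication complexity~\cite{RM}.

\section{Technical Preliminaries}

We work in the model of~\cite{CHJKK}.
There are $n\ge 2$ stations, named $0,\ldots,n-1$, which start together and operate in synchronous rounds.
All algorithms are deterministic, and $\log$ denotes the binary logarithm.

\paragraph{Messages.}

In each round a station is either on or off, and a station that is on may transmit.
The \emph{outcome} of a round is silence if nobody transmits and a collision if at least two stations do.
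Otherwise it is the transmitted message, which is heard by every station that is on, including the sender.
A message holds at most one packet and $\cO(\log n)$ control bits.
Our simulations do not need to tell silence from collision.
The algorithms they simulate, and the algorithms in our lower bounds, are allowed to.

\paragraph{Timers.}

The first round in which a station is on is written in its code.
At the end of each round in which it is on, the station chooses the next such round, if any.
Stations may receive private inputs, initially or during an execution, but an input does not wake a station up.

\paragraph{Energy.}

The \emph{total energy} of an execution is the number of pairs $(v,t)$ such that station~$v$ is on in round~$t$.
A \emph{$(T,E)$-algorithm} finishes within $T$ rounds with total energy at most~$E$ on every legal input.
An algorithm has \emph{energy cap~$k$} if, on every legal input, at most $k$ stations are on in each round.
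We call the parameters \emph{admissible} if
\[
2\le k\le n \qquad\text{and}\qquad \max\{2n,T\}\le E\le nT\ .
\]
The lower bound on $E$ says that the budget suffices to switch on each station twice, and to keep one station on throughout.
For admissible parameters, $1\le\eta\le n$.

\paragraph{Simulations.}

In a \emph{simulation} of an algorithm~$\cA$, each station runs a private copy of its program in~$\cA$.
The rounds of $\cA$ are called \emph{virtual}.
Each copy receives exactly the outcomes it would receive in~$\cA$, and all copies are done with a virtual round before any of them acts in a later one.
A simulation treats the messages of~$\cA$ as opaque and adds $\cO(\log n)$ control bits to them.
In our simulations, station~$0$ is always on and is called the \emph{coordinator}.
It communicates with its own copy of~$\cA$ internally.

\paragraph{Knowledge.}

The numbers $n$, $k$, $T$ and $E$ may appear in the code of an algorithm.
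Constants hidden in asymptotic notation do not depend on them, and we have not optimized these constants.

\section{Simulation under an Energy Cap}

We give one simulation for each of the two terms in the minimum~\eqref{eqn:phi}.

\subsection{A simulation for large caps}
\label{sec:sweep}

Algorithm \algoname{Sweep} divides the stations $1,\ldots,n-1$ into $\lceil\frac{n-1}{k-1}\rceil$ groups of size at most $k-1$.
It simulates a virtual round by two passes over the groups.
A station takes part only if its copy is on in this virtual round, and only in the rounds allotted to its group.

The first pass allots two rounds to each group.
The members whose copies transmit send their messages in both rounds.
The coordinator listens in the first round and transmits in the second, as in~\cite{KP}.
In the second pass, the coordinator uses one round per group to announce the outcome of the virtual round.

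\begin{lemma}
\label{lem:sweep}
For $2\le k\le n$, algorithm \algoname{Sweep} has energy cap~$k$ and simulates $T$ rounds of any algorithm in $\cO(nT/k)$ rounds.
\end{lemma}

\begin{proof}
The coordinator hears a message in the first round of a group exactly when the group has one transmitter.
It hears its own message in the second round exactly when the group has none.
So it knows the outcome after the first pass.
Only the coordinator and members of one group are on in any round, and a virtual round takes $3\lceil\frac{n-1}{k-1}\rceil=\cO(n/k)$ rounds.
\end{proof}

\subsection{A simulation for small caps}
\label{sec:roll-call}

In algorithm \algoname{Roll-Call}, the coordinator keeps the stations in the order in which their copies will next need the channel.
Stations check in from time to time, and those far from the front of this order need to do so only rarely.
The algorithm has an integer parameter $a$, with $1\le a\le n$, which is the number of stations handled in one step.
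We set
\[
q=\min\{k-1,\lceil\log(2n/a)\rceil\}\qquad\text{and}\qquad Q=aq\ .
\]
Then $q\ge1$ and $Q\le 2n$.

\paragraph{Events and ranks.}

We first add \emph{idle wake-ups} to $\cA$, in which a copy does not transmit and ignores the outcome.
Every copy has one in virtual round~$0$.
Whenever a copy's next wake-up would be more than $n$ rounds ahead, or would never come, it gets an idle wake-up $n$ rounds ahead.
Now a timer setting takes $\cO(\log n)$ bits.
The idle wake-ups of a station are at least $n$ rounds apart, so there are at most $\ell+n$ of them in total in the virtual rounds $t,\ldots,t+\ell$.

A wake-up of station $v$ in a virtual round $t\ge1$ consists of two \emph{events}.
In event $(t,1,v)$, the station tells the coordinator what its copy transmits, if anything.
In event $(t,2,v)$, it learns the outcome of round~$t$ and reports when its copy wakes up next.
Virtual round~$0$ has only the events $(0,2,v)$.
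Events are ordered lexicographically, and those with the same first two coordinates form a \emph{phase}.
Executing the phases in order simulates~$\cA$.
The order within a phase does not matter.

Each station has one \emph{pending} event, which is its earliest event not yet executed.
The coordinator knows all pending events.
The \emph{rank} of a station is the number of pending events that precede its own.
Ranks are distinct, and initially they equal the names.
Executing an event of~$v$ moves $v$ later in the order, so the rank of every other station stays the same or drops by one.

\emph{Level~$0$} consists of the ranks in $[0,4Q)$, and \emph{level $i\ge1$} consists of the ranks in $[2^{i+1}Q,2^{i+2}Q)$.
Let $L$ be the level of rank $n-1$, so that $L\le\log(n/a)$.

\paragraph{The timetable.}

A \emph{roll call} consists of $4a$ rounds with $q$ \emph{seats} in each, which makes $4Q$ seats.
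A \emph{step} is a roll call of level~$0$ followed by $a$ \emph{slots} of three rounds each.
A \emph{frame} consists of one roll call for each of the levels $1,\ldots,L$, followed by $q$ steps.
An execution is a sequence of frames, each of length
\[
F=a(4L+7q)=\cO(n)\ .
\]
Each station always holds one seat or one slot.
Apart from the coordinator, it is on only in the corresponding rounds.
To \emph{seat} a station, the coordinator takes the level of its current rank, and gives it the first unassigned seat in those roll calls of this level that have not yet begun.
Before the first frame, the stations are seated in the order of their names.
This needs no communication, and we regard it as happening in frame~$0$.

\paragraph{Actions of the stations.}

In a roll call of a level $i\ge1$, each station that appears is seated again.

At the beginning of a step, the coordinator chooses a \emph{batch}.
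It consists of the first $a$ pending events of the earliest unfinished phase, or of all of them if there are fewer.
In the roll call of this step, the stations of the batch get slots, and the other stations that appear are seated again.
The event of a station is executed in the first two rounds of its slot, with one message from the coordinator and one reply.
In the third round the station is seated according to its new rank.

The next lemma shows that the stations of a batch are present when they are needed.

\begin{lemma}
\label{lem:seats}
A station seated at level~$0$ gets a seat in the next roll call of level~$0$.
A station seated at a level $i\ge1$ has its rank in $[2^iQ,2^{i+2}Q)$ until the round of its seat.
\end{lemma}

\begin{proof}
The rank of a station does not increase while it holds a seat.
Therefore, for each $i\ge0$, the holders of seats of level~$i$ have distinct ranks below $2^{i+2}Q$, and there are at most $2^i\cdot 4Q$ of them.
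Seats are assigned in order, so the assigned seats form an initial segment of the roll calls of level~$i$ that have not yet begun.
Hence a newly assigned seat lies in one of the next $2^i$ roll calls of its level.
For $i=0$ this is the first claim.

Let a station be seated at level $i\ge1$ during frame~$f$.
Its seat is in frame $f+2^i$ at the latest, and it precedes the steps of its frame.
All events executed in the meantime belong to the frames $f,\ldots,f+2^i-1$, and each frame executes at most $aq=Q$ events.
The rank therefore stays at least $2^{i+1}Q-2^iQ=2^iQ$.
\end{proof}

\begin{lemma}
\label{lem:roll-call}
Algorithm \algoname{Roll-Call} is a simulation with energy cap~$k$ and $\cO(\log n)$ control bits per message.
\end{lemma}

\begin{proof}
At most $q+1\le k$ stations are on in a round of a roll call, and at most two in a slot.
The stations of a batch have ranks below $a\le Q$.
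By Lemma~\ref{lem:seats}, they hold seats of level~$0$, and these seats are in the roll call of the current step.
So every batch is executed, and the phases are executed in order.

It remains to reassign the up to $q$ stations of one round of a roll call with a single short message.
These stations have only two possible destinations.
At a level $i\ge1$ they go to level $i$ or $i-1$, by Lemma~\ref{lem:seats}.
At level~$0$ they go to a slot or to level~$0$.
The coordinator transmits one bit per occupied seat to indicate the destination, along with the first unassigned place at each of the two destinations.
The occupied seats form an initial segment of the round, so each station can locate its bit.
The $j$th station with a given bit takes the $j$th place counted from the announced one.
A place is specified by its position among the upcoming seats of its level, or among the slots of the step, which is a number at most~$n+1$.
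The message has $q+\cO(\log n)=\cO(\log n)$ bits.
\end{proof}

\begin{theorem}
\label{thm:upper}
For admissible parameters, every $(T,E)$-algorithm can be simulated with energy cap~$k$ in $\cO(\Phi)$ rounds, using $\cO(\log n)$ control bits per message and no collision detection.
\end{theorem}

\begin{proof}
Run \algoname{Roll-Call} with $a=\lceil E/T\rceil$.
The virtual rounds $0,\ldots,T$ have at most $2(E+T+n)\le 6E$ events, in at most $2T+1$ phases.
Each step executes $a$ events or finishes a phase, so $6E/a+2T+1\le 9T$ steps suffice.
They take at most
\[
\Bigl(\frac{9T}{q}+1\Bigr)F=9aT\Bigl(7+\frac{4L}{q}\Bigr)+\cO(n)
\]
rounds.
We have $aT\le 2E$, $n\le E$ and $L\le\log(n/a)\le\log\eta$.
The definition of $q$ gives $L/q\le 1+L/(k-1)$.
The time is thus $\cO(E+\frac{E}{k}\log\eta)$.
If $nT/k$ is smaller than this bound, use Lemma~\ref{lem:sweep} instead.
\end{proof}

\paragraph{Adversarial routing.}

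In the routing problem of~\cite{CHJKK}, an adversary of type $(\rho,\beta)$ injects at most $\rho\ell+\beta$ packets in any $\ell$ consecutive rounds.
Latency is the largest delay between the injection of a packet and its delivery.
In a simulation, a packet counts as delivered when the copy at its destination receives it.

\begin{corollary}
\label{cor:routing}
Suppose that, against adversaries of type $(\rho,\beta)$, a routing algorithm has latency at most~$\Lambda$ and spends energy at most $\alpha\ell+\gamma$ in any $\ell$ consecutive rounds, where $\alpha\ge1$ is known.
For each $2\le k\le n$ there is a number $s=\cO(\alpha(1+\frac{\log n}{k}))$ and a routing algorithm with energy cap~$k$, using relays and control bits, whose latency is $\cO(s(\Lambda+\gamma+n))$ against adversaries of type $(\rho/s,\beta)$.
\end{corollary}

\begin{proof}
Use \algoname{Roll-Call} with $a=1$.
Let $\lambda=F/q=\cO(1+\frac{\log n}{k})$ and $s=\lceil2(\alpha+1)\lambda\rceil$.
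Packets injected in the rounds $s(t-1)+1,\ldots,st$ are given to the copies as injections of virtual round~$t$.
The copies then face an adversary of type $(\rho,\beta)$.
If a step begins by round $st$ and its batch would belong to virtual round~$t$, we make the batch empty.
This does not affect Lemmas~\ref{lem:seats} and~\ref{lem:roll-call}.

Take a virtual round $t$ that has events, and the last empty step before they are all executed.
This step was waiting for a virtual round $t_0\le t$, so it began by round $st_0$.
If there is no such step, put $t_0=0$.
Until virtual round $t$ is finished, each later step executes an event of the virtual rounds $t_0,\ldots,t$.
There are at most $2((\alpha+1)(t-t_0+1)+\gamma+n)$ such events, and $j$ consecutive steps take at most $\lambda j+\cO(n)$ rounds.
So virtual round~$t$ is finished by round $s(t+1)+\cO(\lambda(\gamma+n))$.
The latency is at most $s(\Lambda+2)+\cO(\lambda(\gamma+n))$.
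\end{proof}

\section{Impossibility of a Faster Simulation}

We define a task called \emph{ordered multicast}, with parameters $n$, $T$ and~$E$.
Station~$0$ is the \emph{source} and holds packets numbered $1,\ldots,T$.
The other stations are \emph{clients}.
Each client has at most one pending \emph{request}, which is the number of a packet, and initially all clients request packet~$1$.
A request is \emph{served} when its client hears the packet.
In that round, before the client sets its timer, an adversary may privately give it a new request with a larger number.
There are at most $E$ requests in total, including the initial ones.
An algorithm must serve all requests, and it must not serve one while a request with a smaller number is pending.

Without a cap this task is easy.
The source transmits packet~$t$ in round~$t$, and a client that requests $t$ sleeps until round~$t$.
This takes $T$ rounds and total energy at most $\min\{2E,nT\}$.
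Both simulations preserve the order in which requests are served, so by Theorem~\ref{thm:upper} the task can be solved with cap~$k$ in $\cO(\Phi)$ rounds.

Throughout this section the parameters are admissible, and an algorithm may use collision detection and any number of control bits.
An interval of packets \emph{starts} at the end of the round in which the last request for an earlier packet is served, or at time~$0$ if there is no such request.
It \emph{ends} with the round in which its own last request is served.
Its \emph{duration} is the difference of these times.
Durations of consecutive intervals add up.

Both our adversaries use $P$ consecutive intervals, called \emph{periods}, of at most $Y$ packets each, where
\[
P=\Bigl\lfloor\frac{E}{2n}\Bigr\rfloor\ge\frac{E}{4n}
\qquad\text{and}\qquad
Y=\lfloor2\eta\rfloor\ge\max\{2,\eta\}\ .
\]
All clients request the first packet of each period, and a period has at most $2n$ requests.
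This is legal because $PY\le T$ and $2nP\le E$.
A request for a packet beyond the last period is simply not made.

\subsection{The cost of private requests}
\label{sec:private}

The cap must hold for every combination of requests that is still possible.
So an algorithm has to learn the requests of most clients, or else leave room for all the requests they might have.

\begin{lemma}
\label{lem:private}
Every algorithm for ordered multicast with energy cap~$k$ takes $\Omega(\min\{E,nT/k\})$ rounds on some input.
\end{lemma}

\begin{proof}
Let each period have $Y$ packets.
When client $v$ is served the first packet of a period, it gets a request~$z_v$ for one of the other $Y-1$ packets of the period.
Its following request is for the first packet of the next period.
Fix the input for the earlier periods, and let the current one start at time~$\sigma$.
While analyzing it, assume that nothing is requested beyond the first packet of the next period.
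This does not affect the execution until the current period ends.

Let $R=\lfloor(n-1)/4\rfloor$.
We go through the rounds $\sigma+1,\ldots,\sigma+R$ and \emph{pin} at most two values $z_v$ per round, so that the outcomes are the same for all vectors $z$ that agree with the pinned values.
Given the earlier outcomes, the action of the source is determined, and the action of client~$v$ depends only on~$z_v$.
If at least two unpinned clients transmit for some of their values, we pin two of them to such values, and the outcome is a collision.
Otherwise at most one unpinned client can transmit, and we determine the outcome by pinning it, if it exists.
At least $(n-1)/2$ clients remain unpinned at the end.

Let $D$ be the largest duration of the period over the vectors $z$ that agree with the pinned values.
If $D>R$ then $D\ge n/4$.
Suppose that $D\le R$.
Say that an unpinned client $v$ \emph{claims} one of the rounds $\sigma+1,\ldots,\sigma+D$ if it is on in this round for some value of~$z_v$.
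For each value of $z_v$, the client is on in a round in which packet $z_v$ is heard.
The outcomes are fixed and a message holds at most one packet, so $v$ claims at least $Y-1$ rounds.
No round is claimed by more than $k$ clients, since their values could be combined into one input that violates the cap.
Hence $kD\ge(n-1)(Y-1)/2$.

The adversary can therefore make each period last at least $\min\{\frac n4,\frac{(n-1)(Y-1)}{2k}\}$ rounds.
The lemma follows because $Pn\ge E/4$ and $P(Y-1)\ge PY/2\ge T/8$.
\end{proof}

\subsection{The cost of timers}
\label{sec:timers}

The next bound holds even if all requests are public.
We state it for the following \emph{timer game} between a scheduler and the adversary.
At any time, the next round in which each client is on is fixed and known to both players.
A round has three parts.
\begin{enumerate}
\item The scheduler serves any set of clients that are on and hold the smallest pending request.
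\item The adversary gives each served client a larger request, or none.
\item The scheduler sets the timers of the clients that are on.
\end{enumerate}
The scheduler must serve every request eventually.
A deterministic algorithm for ordered multicast acts as such a scheduler, because the adversary can compute its timers.

The adversary's plan is to threaten to delay waiting clients by inserting other requests before theirs.
If a client sleeps through the threatened delay, the adversary inserts almost nothing, and time passes with little work done.
If clients keep waking up early, then these wake-ups use up the cap.
This dilemma doubles the cost of a request.
The inserted requests come from a smaller copy of the same construction, so the doubling can be repeated.

Define $w_0=t_0=1$ and, for $r\ge0$,
\[
m_r=2^{r+13},\qquad N_r=32^{m_r},\qquad w_{r+1}=70N_rw_r,\qquad t_{r+1}=1+N_r(70N_rt_r+2)\ .
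\]
We have $t_{r+1}\le73N_r^2t_r$, so $t_r\le w_r^2$ by induction.
Also $\log w_r\le\sum_{j<r}6\cdot2^{j+13}\le2^{r+16}$.
Thus
\begin{equation}
\label{eqn:size}
\max\{w_r,t_r\}\le 2^{2^{r+17}}\ .
\end{equation}

\begin{lemma}
\label{lem:delay}
Fix positive integers $g$ and~$k$.
For each $r\ge0$ there is a number $c_r\le gw_r$ and an adversary's strategy \algoname{Delay}$(r)$ in the timer game with the following property.
Suppose that, when the interval of packets $u,\ldots,u+t_r-1$ starts, $c_r$ clients request $u$ and all other pending requests are at least $u+t_r$.
If the adversary plays \algoname{Delay}$(r)$ on this interval, then:
\begin{enumerate}
\item[\rm(a)] each of the $c_r$ clients leaves the interval with a request for $u+t_r$;
\item[\rm(b)] the number $X$ of requests for packets in the interval satisfies $gw_r/70\le X\le gw_r$;
\item[\rm(c)] if at most $k$ clients are on in each round until the interval ends, then its duration $D$ satisfies $kD\ge2^rX$.
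\end{enumerate}
\end{lemma}

\begin{proof}
For $r=0$, take $c_0=g$ and give each client the request $u+1$ when it is served.
Then $X=g$, and at most $k$ requests are served per round.

Assume the lemma for~$r$.
Write $m=m_r$, $N=N_r$, $W=gw_r$ and $\delta=2^rW/k$.

\emph{The layout.}
Strategy \algoname{Delay}$(r+1)$ uses $c_r$ \emph{inner} clients and $N$ groups $H_1,\ldots,H_N$ of $W$ \emph{outer} clients each.
So $c_{r+1}=c_r+NW\le gw_{r+1}$.
Its interval consists of packet $u$ followed by $N$ \emph{sections}.
Section $j$ consists of one packet $h_j$ followed by an \emph{arena} of $70Nt_r+1$ packets.
After packet~$u$, the members of $H_j$ request $h_j$, and after that they request $u+t_{r+1}$.

After packet~$u$, the inner clients request the first packet of the first arena.
Within an arena, the adversary plays \algoname{Delay}$(r)$ with them zero or more times in succession, which is possible by~(a).
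When it decides to stop, the inner clients hold a common \emph{closing} request.
On being served this packet, they request the first packet of the next arena, or $u+t_{r+1}$ after the last arena.
This gives~(a).

A \emph{dose} is a sequence of plays of \algoname{Delay}$(r)$ that is continued until their total number of requests reaches~$W$.
By the inductive hypothesis, a dose has at most $70$ plays and fewer than $2W$ requests.
Under the assumption of~(c), it lasts at least $\delta$ rounds.
An arena has room for $N$ doses and the closing request.

\emph{The number of doses.}
Arrange the sections, in order, as the leaves of a complete $32$-ary tree of depth~$m$.
The sections below a node form a \emph{block}.
The adversary \emph{examines} some of the blocks, beginning with the root.
A block $I$ of $B$ sections is examined at the time $\sigma_I$ when it starts, and there are three cases.
\begin{itemize}
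\item If $B=1$, the section is \emph{active}, and its arena gets $32$ doses.
\item Suppose that $B>1$ and that some client of a group $H_j$, with section $j$ in the last child of~$I$, will be off in all rounds of $(\sigma_I,\sigma_I+31B\delta]$.
Then $I$ is \emph{skipped}.
Its last arena gets $B$ doses, its other arenas get none, and no block below it is examined.
\item Otherwise $I$ is \emph{split}, and each of its children will be examined.
\end{itemize}
The condition for skipping can be read from the timers at time~$\sigma_I$.
The number of doses in an arena is thus decided by the time its section starts.

\emph{Counting requests.}
Let $Z\le N$ be the number of active sections.
Packet $u$ has between $NW$ and $2NW$ requests.
The packets $h_j$ have $NW$ requests, and there are $Nc_r\le NW$ closing requests.
Skipped blocks are disjoint, so there are at most $N+32Z$ doses.
Therefore
\begin{equation}
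\label{eqn:work}
NW\le X\le 4NW+2W(N+32Z)=6NW+64ZW\le70NW\ .
\end{equation}
Since $70NW=gw_{r+1}$, this is~(b).
From now on we make the assumption of~(c).

\emph{Counting time.}
We claim that each examined block $I$ of $B$ sections lasts at least $32B\delta$ rounds.
An active section contains $32$ doses.
In a skipped block, the sleeping client is served after time $\sigma_I+31B\delta$, and the $B$ doses of the last arena come after that.
For a split block the claim follows by induction on~$B$, by adding up the durations of its children.
Applying the claim to the root gives
\begin{equation}
\label{eqn:time}
kD\ge32Nk\delta=32\cdot2^rNW\ .
\end{equation}

\emph{Counting wake-ups.}
Let $I$ be a split block of $B$ sections, with last child~$I'$.
By the claim, its first $31$ children last at least $31B\delta$ rounds, so $\sigma_{I'}\ge\sigma_I+31B\delta$.
Since $I$ was not skipped, each of the $BW/32$ outer clients of $I'$ is on in some round of $(\sigma_I,\sigma_{I'}]$.
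We charge one such wake-up of each of these clients to~$I$.

No wake-up is charged twice.
Indeed, if the same client is charged to $I$ and to a smaller block~$J$, then $J\subseteq I'$, so $\sigma_J\ge\sigma_{I'}$ and the two time intervals are disjoint.
Each active section lies in $m$ split blocks, so the sizes of the split blocks add up to at least~$mZ$.
All charged wake-ups occur within the $D$ rounds considered, and hence
\begin{equation}
\label{eqn:wakeups}
kD\ge\frac{mZW}{32}=256\cdot2^rZW\ .
\end{equation}

Averaging \eqref{eqn:time} and \eqref{eqn:wakeups}, and then using \eqref{eqn:work}, we obtain
\[
kD\ge2^{r+1}(8NW+64ZW)\ge2^{r+1}X\ ,
\]
which is~(c).
\end{proof}

\begin{theorem}
\label{thm:lower}
For admissible parameters, every deterministic algorithm for ordered multicast with energy cap~$k$ takes $\Omega(\Phi)$ rounds on some input.
This holds even with collision detection and unlimited control bits.
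\end{theorem}

\begin{proof}
We have $\Phi\le\min\{E,nT/k\}+\frac Ek\log\eta$.
By Lemma~\ref{lem:private}, it suffices to force $\Omega(\frac Ek\log\eta)$ rounds.
If $\log\eta\le2^{17}$, the same lemma does so, because $E/k\le\min\{E,nT/k\}$.

Otherwise let $r\ge0$ be the largest integer with $2^{r+17}<\log\eta$.
Then $2^r\ge2^{-18}\log\eta$.
By~\eqref{eqn:size}, both $w_r$ and $t_r$ are less than~$\eta$, so $w_r\le n-1$ and $t_r+1\le Y$.
Put $g=\lfloor(n-1)/w_r\rfloor$, so that $(n-1)/2\le gw_r\le n-1$.

Let each period have $t_r+1$ packets.
After its first packet, $c_r$ clients request its second packet, and the others request the first packet of the next period.
The adversary plays \algoname{Delay}$(r)$ on the last $t_r$ packets of the period.
In the last period it omits the requests that lead out of the interval, which play no role in the proofs of (b) and~(c).
By Lemma~\ref{lem:delay}, each period has at most $2n$ requests and lasts at least $2^r(n-1)/(140k)$ rounds.
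Multiplying by $P\ge E/(4n)$ completes the proof.
\end{proof}

\begin{corollary}
\label{cor:constant}
For $T\ge n$ and $2\le k\le n$, the worst-case deterministic time under energy cap~$k$ of a task that has a $(T,\cO(T))$-algorithm is $\Theta\bigl(T(1+\frac{\log n}{k})\bigr)$.
\end{corollary}

\begin{proof}
Apply Theorems~\ref{thm:upper} and~\ref{thm:lower} with $E=\Theta(T)$, so that $\eta=\Theta(n)$, and note that $1+\frac{\log n}{k}\le\frac{2n}{k}$.
\end{proof}

\section{Computing a Function}

Ordered multicast prescribes an order and reveals its input gradually.
We now show that the logarithmic cost remains when each station has its whole input from the beginning, and station~$0$ only has to output one bit.

Let $n$ be large, let $r$ be the largest integer with $2^{r+17}<\log n$, and let $g=\lfloor(n-1)/w_r\rfloor$.
Consider one play of \algoname{Delay}$(r)$ on the packets $1,\ldots,t_r$, where $t_r<n$.
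By Lemma~\ref{lem:delay}, it has fewer than $n$ requests, and under cap~$k$ it lasts $\Omega(\frac{n\log n}{k})$ rounds.

The layout of this strategy is fixed and does not depend on~$k$.
The adversary's only choices, at any depth of the recursion, are whether a packet of an arena opens another play or is the closing request.
We record this choice as a bit $d_t$ for packet~$t$.
The bit is ignored if the packet offers no choice, which includes the last packet of an arena.
A client served on packet $t$ can compute its next request from its name, $t$ and~$d_t$.
The adversary determines $d_t$ by the end of the round in which the last smaller request is served.

\paragraph{The function.}

Let $M=n^5$ and $[M]=\{1,\ldots,M\}$.
The input of station~$v$ is a table with entries $x_v[t,p]\in\{0,1\}\times[M]$, for $1\le t\le t_r$ and $p\in[M]$.
We define $f_n$ as the output of the following algorithm \algoname{Chase}.

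The source keeps a pair $(d,p)$, initially $(0,1)$, and the clients $1,\ldots,c_r$ initially request~$1$.
Each requested number $t\le t_r$ is handled in the rounds $2t-1$ and~$2t$, by the source and the clients that request it.
In the first of these rounds, the source transmits $(d,p)$, and the clients compute their next requests using $d_t=d$.
In the second, client $v$ transmits $y$ if $x_v[t,p]=(1,y)$, and it is silent if this entry begins with~$0$.
The source takes the number $y$ that it hears, or $y=1$ if it hears none, and replaces its pair by $x_0[t,y]$.
The output is the final value of~$d$.

The source knows all requests, since they follow from the bits it has transmitted.
If handling the next number would bring the count of handled requests above~$n$, it stops and outputs~$0$.
A client stops if it does not hear the source when it expects to, or if its request exceeds~$t_r$.

\begin{theorem}
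\label{thm:function}
For large $n$, the Boolean function $f_n$ can be computed in $\cO(n)$ rounds with total energy $\cO(n)$ and messages of $\cO(\log n)$ bits.
Every deterministic algorithm that computes $f_n$ with energy cap~$k$ takes $\Omega(\frac{n\log n}{k})$ rounds in the worst case, even with collision detection and messages of $n$ bits.
\end{theorem}

\begin{proof}
Algorithm \algoname{Chase} takes at most $2t_r<2n$ rounds.
The clients spend energy at most $2n$ on handled requests and at most $n$ on discovering that the source has stopped.
This proves the first claim.

Consider an algorithm with cap~$k$ that computes $f_n$ in $R$ rounds.
We may assume that $R\le n^2$.
We maintain a set $S_v$ of tables for each station~$v$, initially the set of all tables.
For all inputs in $\prod_vS_v$, the algorithm will have had the same actions, outcomes and timers so far.
This common behavior defines a scheduler in the timer game, which serves every client that is on and holds the smallest pending request.
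We play \algoname{Delay}$(r)$ against it.
A timer set beyond round~$R$, or not set at all, is treated as set to~$R+1$.

\emph{Free entries.}
A value of an entry is \emph{popular} in $S_v$ if it occurs in at least a $\frac1{4M}$ fraction of~$S_v$.
An entry is \emph{free} if at least $3M/2$ of its $2M$ values are popular.
A free entry has at least $M/2$ popular values beginning with each of the two bits.

We shrink $S_v$ by fixing an action, a timer or the output to its most frequent value, or by fixing an entry to a popular value.
Each set undergoes $\cO(n^2)$ such operations, and each operation retains a $2^{-\cO(n)}$ fraction of the set.
So the entropy of a uniformly random table from $S_v$ is always within $\cO(n^3)$ of the maximum.
If an entry is not free, more than $M/2$ of its values have probability below $\frac1{4M}$.
Its distribution is then at total variation distance at least $1/8$ from uniform, and by Pinsker's inequality its entropy falls short of the maximum by $\Omega(1)$.
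By subadditivity of entropy, each $S_v$ has $\cO(n^3)$ entries that are not free.
For large~$n$, all the stations together thus have fewer than $M/2$ such entries at any time.

\emph{The invariant.}
Let $t$ be the smallest pending request at the beginning of a round.
We ensure that, on all inputs in $\prod_vS_v$, algorithm \algoname{Chase} reaches $t$ with the same pair $(d,p)$, and that its bits up to and including $d_t=d$ are the adversary's choices.
Moreover, $x_v[t,p]$ begins with~$0$ for each client $v$ already served on~$t$, and the entry $[t,p]$ is free for each client still waiting for~$t$.
This holds initially.
We process a round as follows.
\begin{enumerate}
\item If the source is on, fix its action, including the message that it transmits.
\item For each client that waits for $t$ and is on, fix $x_v[t,p]$ to a popular value beginning with~$0$.
There is one exception.
If all the waiting clients are on, so that this round finishes~$t$, then one of them instead gets a popular value $(1,y)$ such that the entry $[t,y]$ is free in~$S_0$.
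\item Fix the actions of the clients that are on.
This fixes the outcome.
Then fix their timers.
\item If this round finishes~$t$, let $t'$ be the next requested number and $d'$ the adversary's bit for it.
Fix $x_0[t,y]$ to a popular value $(d',p')$ such that the entry $[t',p']$ is free for every client.
If $t$ is the last requested number of the play, then $d'$ may be chosen arbitrarily and there is no condition on~$p'$.
\item If the source is on, fix its timer.
\end{enumerate}
The choices of $y$ and $p'$ exist, because each has at least $M/2$ popular candidates and fewer than $M/2$ are excluded.
Here we use that $S_0$ does not change between the choice of $y$ and step~4.
The bit $d'$ is available in step~4 because it does not depend on the source's timer.
A client that is still waiting for $t$ after this round was off, so its set has not changed.
When $t$ is finished, exactly one of its clients transmits in \algoname{Chase}, and it transmits~$y$.
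The invariant is therefore preserved.

\emph{The output.}
Suppose that the play has not ended after $R$ rounds.
Shrink $S_0$ to fix the algorithm's output, which preserves the invariant.
Continue the game with at most $t_r$ imaginary rounds in which all clients are on, performing only steps 2 and~4.
Part~(b) of Lemma~\ref{lem:delay} does not depend on the cap, so \algoname{Chase} does not stop early on the remaining inputs.
In the last application of step~4, choose $d'$ different from the algorithm's output.
The sets $S_v$ are nonempty, and the algorithm errs on every input in their product.
This is a contradiction.
Hence the play ends within $R$ rounds, and Lemma~\ref{lem:delay} gives $R=\Omega(\frac{n\log n}{k})$.
\end{proof}

By Theorem~\ref{thm:upper}, this bound is tight for $2\le k\le\log n$.

\section{Conclusion}

We have determined the worst-case time cost of an energy cap for deterministic algorithms on a shared channel, for all admissible parameters.
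Several questions remain.

The adversary of Lemma~\ref{lem:delay} reads the stations' timers.
We do not know whether randomization can reduce the logarithmic cost when the input is chosen independently of the random bits.

Our simulations use control bits and a coordinator that is always on.
It would be useful to know the corresponding tradeoff for algorithms that send plain packets only, and for simulations that must also keep each station's own energy close to what it was.

\end{document}
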